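# How Small Does Redundancy Make the Bore Function?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bore function $\xi$ of a block of atoms measures how far its best basis is from being orthonormal. We study its worst value over real blocks of rank $R$ whose redundancy factor is at least $\sqrt{1-\theta^2}$. This value is $R\theta^2$ up to an additive error of one. For each fixed $R\ge2$ it has exact order $\theta$ as $\theta\to0$. For fixed $R\ge3$ we explain the linear order in two ways. Every block contains $R-1$ atoms with coherence $O(\theta^{1+1/(R(R-2))})$, and every sequence of blocks that attains the linear order must correlate with a quadratic phase.

## I. INTRODUCTION

Peotta, Jost, Vandergheynst and Frossard [1] (see also [2]) analyse Matching Pursuit over dictionaries made of mutually incoherent blocks. They describe the inside of a block by two numbers. The redundancy factor $\beta$ tells how well a vector in its span is matched by one atom. The Bore function $\xi$ is the smallest cumulative coherence [3] of a basis taken from the block.

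Their coherence condition for selecting the correct blocks is
$$R\,\mu_{1_B}(m)+\xi+R\,\mu_{1_B}(m-1)<1, \tag{1}$$
where $R$ bounds the ranks, $m$ is the number of active blocks and $\mu_{1_B}$ is the Babel block function. Their estimate of the convergence rate in terms of $\beta$ also assumes (1). This raises a question: *how small does $\beta$ force $\xi$ to be?*

Put $\theta=\sqrt{1-\beta^2}$ and fix the rank. Rounding an orthonormal basis to the nearest atoms gives $\xi=O(\theta)$. A heuristic count suggests much more. There are at least about $\theta^{-R(R-1)}$ candidate bases and only $R(R-1)/2$ inner products to control, which points to $\xi=O(\theta^2)$.

We show that this prediction fails in every rank $R\ge2$, because a quadratic form has the same sum over all orthonormal bases. For $R\ge3$ we then prove that quadratic forms are the only obstruction to $\xi=o(\theta)$.

The closest earlier result is Gleason's theorem [4]: in dimension at least three, a nonnegative function on the sphere with the same sum over all orthonormal bases is a quadratic form. In our setting no function is given, and the form has to be extracted from a finite set. Orthogonal configurations in sets of large measure have been studied by Zakharov [5] and by Guruswami and Li [6]. Those results do not apply here, since the relevant neighbourhoods of our blocks can have measure tending to zero.

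## II. REDUNDANT BLOCKS

A *block* $B$ of rank $R\ge2$ is a finite set of unit vectors, called atoms, that spans $\mathbb R^R$. We write $n=R-1$, $S$ for the unit sphere, $\sigma$ for its uniform probability measure, and $\Pi_x$ for the orthogonal projection onto $x^\perp$. Throughout, $U=(u_1,\dots,u_R)$ is a uniformly random orthonormal basis.

*Definition 1:* The Bore function $\xi(B)$ is the minimum, over all bases $g_1,\dots,g_R$ contained in $B$, of
$$s=\max_k\sum_{l\ne k}|\langle g_l,g_k\rangle| .$$

If $G$ is a square matrix with unit columns $g_k$, the Geršgorin disc theorem gives
$$\|GG^T-I\|=\|G^TG-I\|\le s. \tag{2}$$

*Definition 2:* The redundancy factor and the mesh of $B$ are
$$\beta(B)=\min_{x\in S}\max_{g\in B}|\langle x,g\rangle|,\qquad \theta(B)=\sqrt{1-\beta(B)^2}.$$

Thus the mesh is the largest distance from a unit vector to the nearest line spanned by an atom.

*Definition 3:* For $0<\theta<1$, the worst-case Bore function is
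$$\Xi_R(\theta)=\sup\{\xi(B):\ \operatorname{rank}B=R,\ \theta(B)\le\theta\}.$$

*Definition 4:* If $\theta(B)\le\theta$, a $\theta$-skeleton of $B$ is a maximal subset of $B\cup(-B)$ whose points are at mutual distance at least $\theta$.

Every point of $S$ lies within $\sqrt2\,\theta$ of $B\cup(-B)$, and hence within $3\theta$ of any $\theta$-skeleton.

## III. WORST-CASE BORE FUNCTION

We first determine $\Xi_R$ up to an additive constant, for all ranks and meshes.

**Theorem 1:** For $R\ge2$ and $0<\theta<1$,
$$R\theta^2-1\ \le\ \Xi_R(\theta)\ \le\ (R-1)\theta^2+\min\{1,\ \theta\sqrt{R-1}\}. \tag{3}$$

*Proof of Theorem 1.* As in Auerbach's lemma, choose a basis in $B$ that maximizes $|\det G|$. Fix $k$ and let $w$ be a unit normal to the span of the other atoms of this basis. By maximality, $|\langle g_k,w\rangle|\ge\beta(B)$. The projection $p$ of $g_k$ onto that span therefore has norm at most $\theta$. By (2),
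$$\sum_{l\ne k}|\langle g_l,g_k\rangle|=\sum_{l\ne k}|\langle g_l,p\rangle|\le\sqrt{R-1}\,\|G\|\,\theta\le\tau\sqrt{1+s},$$
where $\tau=\theta\sqrt{R-1}$. Hence $s^2\le\tau^2(1+s)$, and
$$s\le\tau^2/2+\sqrt{\tau^4/4+\tau^2}\le\tau^2+\min\{1,\tau\}.$$

For the lower bound, let $0<t<\theta$. Every unit vector is within angle $\arcsin t$ of the set $\{x\in S:|x_1|\ge t\}$. A sufficiently dense finite subset of this set is therefore a block of mesh at most $\theta$. Every basis in it has $(GG^T)_{11}\ge Rt^2$, so $s\ge Rt^2-1$ by (2). Let $t\to\theta$. □

The inequality $s^2\le\tau^2(1+s)$ shows that $\xi<1$ whenever $1-\beta^2\le1/(2R)$. On the other hand, if $\theta^2>2/R$, some blocks of mesh at most $\theta$ violate (1) even when different blocks are exactly orthogonal.

The lower bound in (3) is empty for fine meshes. The next theorem covers that regime. It confines a quadratic function to a short interval modulo a period, a device familiar from Euclidean Ramsey theory [7]. We use two forms because each has critical points, near which its level sets are too far apart.

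**Theorem 2:** For $R\ge2$ and $0<\theta\le1/(8R)$,
$$\frac{\theta}{1024\,R^6}\ \le\ \Xi_R(\theta)\ \le\ 2\sqrt R\,\theta. \tag{4}$$

*Proof of Theorem 2.* The upper bound follows from (3).

For the lower bound, take orthonormal bases $(e_i)$ and $(e'_j)$ with $|\langle e_i,e'_j\rangle|\ge1/R$ for all $i,j$. For $R=2$ use a rotation by $\pi/4$. For $R\ge3$ use the reflection $I-\frac2R\mathbf 1\mathbf 1^T$. Since $e'_j$ has a coordinate of size at least $1/R$ orthogonal to $e_i$, we also have $|e_i\pm e'_j|\ge1/R$.

Define
$$A=\sum_i\Big(i-\frac{R+1}2\Big)e_ie_i^T,\qquad q(x)=\langle Ax,x\rangle,\qquad d(x)=\min_{i,\pm}|x\pm e_i|,$$
and define $A',q',d'$ in the same way from $(e'_j)$. The matrix $A$ has trace zero, and the absolute values of its eigenvalues sum to at most $R^2/4$. By (2), every basis of unit vectors satisfies
$$\Big|\sum_kq(g_k)\Big|=\big|\operatorname{tr}\big(A(GG^T-I)\big)\big|\le R^2s/4. \tag{5}$$
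The spherical gradient satisfies $|\nabla q|\le2\|A\|\le R$. With $x_i=\langle x,e_i\rangle$, it also satisfies
$$|\nabla q(x)|^2=2\sum_{i,j}(i-j)^2x_i^2x_j^2\ge2\big(1-\max_i|x_i|\big)=d(x)^2. \tag{6}$$
The same facts hold for $q'$.

Put $\rho=1/(4R)$. Let $0<\ell\le\rho/4$, and fix a coset of $(\ell\rho/4)\mathbb Z$. From any $x\in S$, a path of length at most $\ell$ reaches a point where either $d\le\rho/2$ or $q$ lies in this coset. Indeed, if $d(x)>\rho/2$, follow the normalized gradient of $q$ for length $\ell$. Along this path $d\ge\rho/4$, so $q$ increases by at least $\ell\rho/4$ by (6).

Now set
$$\ell=\theta/2,\qquad \eta=\frac{\ell\rho}4,\qquad \ell'=\frac{\eta}{4R^2},\qquad \eta'=\frac{\ell'\rho}4=\frac{\theta}{2048R^4}.$$
Let $K$ be the set of $x\in S$ that satisfy both of the following conditions:

1. $d(x)\le\rho$, or $q(x)$ is within $\eta/(4R)$ of $\eta/(2R)+\eta\mathbb Z$;
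2. $d'(x)\le\rho$, or $q'(x)\in\eta'/(2R)+\eta'\mathbb Z$.

Starting from any point, move as above for $q$ with length $\ell$, and then for $q'$ with length $\ell'$. The second move changes $d$ by at most $\rho/2$ and $q$ by at most $R\ell'=\eta/(4R)$, so it ends in $K$. Since $\ell+\ell'<\theta$, some finite subset $B$ of $K$ is a block of mesh at most $\theta$.

Consider a basis in $B$. Suppose first that $d(g_k)\le\rho$ and $d'(g_l)\le\rho$ for some $k,l$. Then $k\neq l$ because $2\rho<1/R$, and
$$s\ge|\langle g_k,g_l\rangle|\ge1/R-2\rho=1/(2R).$$
Otherwise, either all atoms of the basis have $d>\rho$, or all have $d'>\rho$. In the first case $\sum_k q(g_k)$ is within $\eta/4$ of $\eta/2+\eta\mathbb Z$. In the second case $\sum_k q'(g_k)\in\eta'/2+\eta'\mathbb Z$. Thus one of the two sums has absolute value at least $\eta'/2$, and (5) gives $s\ge2\eta'/R^2=\theta/(1024R^6)$. □

## IV. BASES WITH ONE ATOM MISSING

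The identity behind (5) needs a complete basis. We now show that with one atom fewer there is always a power gain.

The proof smooths the block and bounds its oscillating part in $L^2$. This idea goes back to Roth's work on the Heilbronn problem and underlies the high–low method for incidences [8], [9]. When $R=3$, the estimate is a spherical form of the point–line estimates obtained by that method. Implied constants in this section depend only on $R$.

**Theorem 3:** For $R\ge3$ there is a constant $C_R$ such that every block of rank $R$ and mesh at most $\theta$ contains $R-1$ atoms with
$$\max_{k\ne l}|\langle g_k,g_l\rangle|\le C_R\,\theta^{\,1+\frac1{R(R-2)}}. \tag{7}$$

*Proof of Theorem 3.* We may assume that $\theta$ is small. Let $N$ be a $\theta$-skeleton, with Voronoi cells $V_g\subset S$. For $0<\delta\le\theta/2$, let $C_g$ be the open cap of radius $\delta$ about $g$, and put
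$$h_g=\frac{\sigma(V_g)}{\sigma(C_g)}1_{C_g}-1_{V_g},\qquad h=\sum_{g\in N}h_g,\qquad f=1+h,\qquad H=(\theta/\delta)^n.$$
Then $f$ is supported on the caps and $0\le f\lesssim H$. Each $h_g$ has mean zero, is supported within $3\theta$ of $g$, and has $\|h_g\|_1\lesssim\theta^n$.

Let $Xh$ be the mean of $h$ over a uniformly random great circle. Two independent uniform points on that circle make an angle that is uniform in $[0,\pi]$. Hence
$$\mathbb E|Xh|^2=\sum_{g,g'}\iint \mathcal K(x,y)\,h_g(x)h_{g'}(y)\,d\sigma(x)\,d\sigma(y),\qquad \mathcal K(x,y)=c_n\big(|x-y|\,|x+y|\big)^{1-n}.$$

Write $r=\min_\pm|g\pm g'|$. If $r\ge12\theta$, the mixed second derivatives of $\mathcal K$ are $O(r^{-n-1})$ on the two caps of radius $3\theta$. Both functions have mean zero, so the term is $O(\theta^{2n+2}r^{-n-1})$. For each $g$ there are $O(2^{jn})$ points $g'$ with $r\le2^j\theta$, and $|N|\lesssim\theta^{-n}$. These terms therefore total $O(\theta)$.

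For each $g$ there remain $O(1)$ terms. The integral of $\mathcal K(x,\cdot)$ over any cap of radius $t$ is $O(t)$, so each such term is $O(\theta^n(H\delta+\theta))$. Since $H\delta\ge\theta$,
$$\mathbb E|Xh|^2\lesssim H\delta. \tag{8}$$

Put $\Lambda_j=\mathbb E\prod_{i\le j}f(u_i)$, so that $\Lambda_1=1$. For $2\le j\le n$,
$$\Lambda_j-\Lambda_{j-1}=\mathbb E\Big[h(u_j)\prod_{i<j}f(u_i)\Big].$$
Since $j<R$, we may average over rotations of the plane spanned by $u_j$ and $u_{j+1}$. This replaces $h(u_j)$ by the mean of $h$ over the unit circle of that plane. The Cauchy–Schwarz inequality and (8) give
$$|\Lambda_j-\Lambda_{j-1}|\lesssim(H^{j-1}\Lambda_{j-1})^{1/2}(H\delta)^{1/2}\le(H^n\delta\,\Lambda_{j-1})^{1/2}.$$

Choose $\delta=C\theta^{n^2/(n^2-1)}$, so that $H^n\delta=C^{1-n^2}$. For $C$ large enough, induction gives $\Lambda_n\ge1/2$. Hence $n$ points of $N$ lie within $\delta$ of the vectors of an orthonormal system, and their inner products are at most $2\delta$ in absolute value. As $n^2-1=R(R-2)$, this proves (7). □

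## V. STRUCTURE OF THE WORST BLOCKS

The blocks of Theorem 2 were built from quadratic forms. We now prove that such forms must be present in any example. The sum in (9) below has $O(T^n)$ terms, so the conclusion says that its mean square has the largest possible order.

**Theorem 4:** Fix $R\ge3$ and $c>0$. Let $\theta_\nu\to0$, and let $B_\nu$ be blocks of rank $R$ with $\theta(B_\nu)\le\theta_\nu$ and $\xi(B_\nu)\ge c\,\theta_\nu$. Let $N_\nu$ be any $\theta_\nu$-skeleton of $B_\nu$. Then there is a real symmetric matrix $Q$, not a multiple of the identity, such that
$$\liminf_{T\to\infty}\ \limsup_{\nu\to\infty}\int_S\Big|\frac1{T^{n}}\sum_{\substack{g\in N_\nu\\|g-x|\le T\theta_\nu}}e^{\mathrm i\langle Qg,g\rangle/\theta_\nu}\Big|^2d\sigma(x)>0. \tag{9}$$

The proof first finds local frequencies of the blocks that satisfy a symmetry relation. Lemma 2 then shows that they come from a quadratic form. Lemma 1 is a Euclidean version of the standard robust characterization of polynomials by differences (compare [10]). We write $\Delta_hf(p)=f(p+h)-f(p)$, and $\mathbb B_r$ for the ball of radius $r$ about the origin of $\mathbb R^n$.

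**Lemma 1:** For $k\ge0$ there are $r\in(0,1]$ and $C$, depending only on $k$ and $n$, with the following property. Let $f:\mathbb R^n\to\mathbb R$ be Borel. Suppose that for each choice of $h_1,\dots,h_k\in\mathbb B_1$, the function $\Delta_{h_1}\cdots\Delta_{h_k}f$ vanishes on $\mathbb B_1$ outside a set of measure at most $\varepsilon$. Then $f$ agrees with a polynomial of degree less than $k$ on $\mathbb B_r$ outside a set of measure at most $C\varepsilon$.

*Proof of Lemma 1.* For $k=0$ take the zero polynomial. Let $k\ge1$, and let $r,C$ be the constants for $k-1$. We may assume that $\varepsilon$ is small.

For $h\in\mathbb B_1$, the function $\Delta_hf$ agrees on $\mathbb B_r$, outside a set of measure $C\varepsilon$, with a polynomial $P_h$ of degree less than $k-1$. Distinct polynomials agree only on a null set, so $P_h$ is unique. The map $h\mapsto P_h$ has a Borel graph and is therefore measurable. The corresponding identity for differences of $f$ gives
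$$P_{h+h'}(p)=P_h(p+h')+P_{h'}(p)\qquad(h,h'\in\mathbb B_{r/2}), \tag{10}$$
first for most $p\in\mathbb B_{r/2}$ and hence for all $p$.

The coefficients of $P_h$ are bounded on a subset of $\mathbb B_{r/2}$ of nearly full measure. Every point of $\mathbb B_{r/2}$ is a sum of two points of that subset, so by (10) they are bounded on all of $\mathbb B_{r/2}$.

Now average the identity $P_h(p)=P_{h+h'}(p-h')-P_{h'}(p-h')$ against a smooth bump in $h'$ supported in $\mathbb B_{r/4}$. Taking $h+h'$ as the variable of integration shows that $P_h$ is smooth in $h$ for $|h|<r/4$.

Put $F(h)=P_h(0)$. By (10), $F(h'+h)-F(h')=P_h(h')$. Differentiating at $h=0$ shows that $F$ is a polynomial of degree less than $k$ in the interior of $\mathbb B_{r/4}$. Extend it as a polynomial. Then $P_h=\Delta_hF$ for $|h|<r/8$. For each such $h$, the function $\Delta_h(f-F)$ vanishes on $\mathbb B_r$ outside a set of measure $C\varepsilon$. By Fubini's theorem, $f-F$ is constant on $\mathbb B_{r/16}$ outside a set of measure $O(\varepsilon)$. □

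**Lemma 2:** Let $R\ge3$, and let $\omega_1,\omega_2,\omega_3:S\to\mathbb R^R$ be Borel maps. Suppose that
$$\langle\omega_i(u_i),u_j\rangle=\langle u_i,\omega_j(u_j)\rangle\qquad(1\le i<j\le3) \tag{11}$$
on a set $\mathcal E$ of orthonormal bases of positive measure. Then there is a symmetric matrix $M$ such that $\omega_1(u_1)-Mu_1$ is parallel to $u_1$ on a subset of $\mathcal E$ of positive measure.

*Proof of Lemma 2.* Let $\mathcal F$ be the set of pairs $(x,y)=(u_1,u_2)$ given which $\mathcal E$ has positive conditional probability. After shrinking $\mathcal E$ and reflecting a coordinate if necessary, we may assume that $x_R>0$ on $\mathcal F$. Write $x=x_R(p,1)$ with $p\in\mathbb R^n$, and define $V(p)\in\mathbb R^n$ by
$$\omega_1(x)/x_R\in(V(p),0)+\mathbb R\,(p,1).$$
The vector $y$ is a positive multiple of $(a,-\langle a,p\rangle)$ for a unique unit vector $a\in\mathbb R^n$. We use $(p,a)$ as coordinates on $\mathcal F$. We discard the pairs lying over those $p$ whose fibre in $\mathcal F$ is null, and put $\mathcal F_a=\{p:(p,a)\in\mathcal F\}$.

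Since $y$ depends only on $a$ and $\langle a,p\rangle$, relation (11) has the following consequence:

(∗) On each hyperplane orthogonal to $a$, the function $\langle V,a\rangle$ agrees with an affine function at all points of $\mathcal F_a$.

*We first show that $V$ is polynomial on a set of positive measure.* By Fubini's theorem there are $a_0,\dots,a_n$, any $n$ of them independent, such that $E=\bigcap_i\mathcal F_{a_i}$ has positive measure. Put $f_i=\langle V,a_i\rangle$. Each $f_i$ is a linear combination of the others.

Translate and dilate about a density point of $E$, so that $E$ fills a large fixed ball up to an arbitrarily small measure $\varepsilon$. This preserves (∗). Since $n\ge2$, for each $i\ge1$ any vector $h$ can be written as $h'+h''$, with $h'\perp a_0$, $h''\perp a_i$ and $|h'|+|h''|=O(|h|)$. Then $\Delta_h$ is the sum of $\Delta_{h'}$ and a translate of $\Delta_{h''}$.

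Take a product of $3n$ differences, split three of them in this way for each $i=1,\dots,n$, and expand. Each term contains either two increments orthogonal to $a_0$, or, for every $i\ge1$, two increments orthogonal to $a_i$. Consider a point at which all evaluations involved take place in $E$. By (∗), a term of the first kind annihilates $f_0$ there. A term of the second kind annihilates $f_1,\dots,f_n$, and hence $f_0$.

Lemma 1 therefore applies to $f_0$, with $k=3n$ and exceptional measure $O(\varepsilon)$. It follows that $f_0$ is polynomial on a subset of $E$ of positive measure. Undo the dilation, replace $E$ by this subset, and repeat for the other indices. In the end $V$ agrees on $E$ with a polynomial map $W$. Restrict $\mathcal F$ and $\mathcal E$ to $p\in E$. Both keep positive measure.

*Next we identify $W$.* For almost every $(p,a)\in\mathcal F$, the set $\mathcal F_a$ has positive measure within the hyperplane $p+a^\perp$. Hence $\langle W,a\rangle$ is affine on that whole hyperplane, and
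$$\langle D^2W(p)[\Pi_av,\Pi_av],a\rangle=0\quad\text{for all }v\in\mathbb R^n.$$
By analyticity this holds for all $(p,a)$. Thus $D^2W(p)[v,v]$ is always parallel to $v$, and the same is true of each homogeneous part $W_j$ of $W$.

For $j\ge2$, taking $v=p$ gives $W_j(p)=\psi(p)p$ with $\psi$ a homogeneous polynomial of degree $j-1$. Then
$$D^2W_j(p)[v,v]=D^2\psi(p)[v,v]\,p+2D\psi(p)[v]\,v,$$
which forces $D^2\psi=0$. So $W(p)=b+Lp+\langle w,p\rangle p$ for some vectors $b,w$ and some matrix $L$. With
$$M=\begin{pmatrix}L&b\\-w^T&0\end{pmatrix},$$
we have $(W(p),0)-M(p,1)=\langle w,p\rangle(p,1)$. Therefore $\omega_1(u_1)-Mu_1$ is parallel to $u_1$ on $\mathcal E$.

*Finally we prove symmetry.* By (11), $\langle u_1,\omega_j(u_j)-M^Tu_j\rangle=0$ on $\mathcal E$ for $j=2,3$. Given $u_j$, the vector $u_1$ is uniform on the sphere of $u_j^\perp$. So $\omega_j(u_j)-M^Tu_j$ is parallel to $u_j$ almost everywhere on $\mathcal E$.

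Relation (11) for the pair $(2,3)$ now reads $\langle(M-M^T)u_2,u_3\rangle=0$. By the same reasoning $(M-M^T)u_2$ is parallel to $u_2$ for a set of $u_2$ of positive measure. It is then zero by antisymmetry. Thus $M=M^T$. □

*Proof of Theorem 4.* We pass to a stationary limit and use generic directions to remove the continuous spectrum. This strategy is adapted from Furstenberg, Katznelson and Weiss [11].

*Step 1: local limits.* Put $\alpha=\min\{1/2,c/(2R)\}$, $\varphi(t)=\max\{0,1-t/\alpha\}$, and
$$F_\nu(x)=\varphi\big(\operatorname{dist}(x,N_\nu)/\theta_\nu\big).$$
For large $\nu$, the product $\prod_iF_\nu(u_i)$ vanishes on every orthonormal basis. Otherwise $B_\nu$ would contain $R$ atoms with $s\le2\alpha(R-1)\theta_\nu<c\theta_\nu$, and these would be independent by (2).

Let $\mathcal X$ be the space of $(1/\alpha)$-Lipschitz functions $\mathbb R^R\to[0,1]$, with locally uniform convergence. It is compact and metrizable. The magnified picture of the block at $x$ is
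$$\Phi_{\nu,x}(v)=F_\nu\Big(\frac{x+\theta_\nu\Pi_xv}{|x+\theta_\nu\Pi_xv|}\Big),\qquad \Phi_{\nu,x}\in\mathcal X.$$
Along a subsequence, $(U,\Phi_{\nu,u_1},\dots,\Phi_{\nu,u_R})$ converges in law to some $(U,\Phi_1,\dots,\Phi_R)$. The pairs $(u_i,\Phi_i)$ have a common law, which we write as $d\sigma(x)\,dP_x(\Phi)$. For almost every $U$, the conditional law given $U$ has four properties.

(a) $\prod_i\Phi_i(0)=0$ almost surely.

(b) Almost surely, $\Phi_i$ takes the value $1$ in every closed ball of radius $4$ in $u_i^\perp$.

(c) For every antisymmetric matrix $\Omega$, the law is invariant under the simultaneous translations $\Phi_i\mapsto\Phi_i(\cdot+\Omega u_i)$.

(d) For $i\ne j$, the pair $(\Phi_i,\Phi_j)$ has law $P_{u_i}\times P_{u_j}$.

Property (a) is a closed condition. For (b), fix $v$. Since $N_\nu$ is $3\theta_\nu$-dense, the closed condition $\max_{|w|\le4}\Phi_{\nu,x}(\Pi_x(v+w))=1$ holds for all $x$ once $\nu$ is large. Apply this to a countable dense set of $v$.

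For (c), the bases $e^{\theta_\nu\Omega}U$ and $U$ have the same law. Moreover, uniformly in $x$ and locally uniformly in $v$,
$$\Phi_{\nu,\,e^{\theta_\nu\Omega}x}(v)=\Phi_{\nu,x}(v+\Omega x)+O(\theta_\nu).$$
So the limit law is invariant under these translations, which fix $U$. Condition on $U$ for a countable dense set of $\Omega$, and extend by continuity.

For (d), let $Y,Y'$ be continuous functions on $\mathcal X$. The bounded functions $y_\nu(x)=Y(\Phi_{\nu,x})$ converge weakly in $L^2(S)$ to $y(x)=\int Y\,dP_x$. Define $y'_\nu,y'$ likewise. The Funk transform, which averages a function over $S\cap x^\perp$, is compact on $L^2(S)$ for $R\ge3$, because its eigenvalues on spherical harmonics tend to zero. Consequently
$$\mathbb E[J\,y_\nu(u_i)y'_\nu(u_j)]\longrightarrow\mathbb E[J\,y(u_i)y'(u_j)]$$
whenever $J$ is a bounded function of $u_i$ times a bounded function of $u_j$. By $L^1$ approximation this holds for every bounded function $J$ of $(u_i,u_j)$. By conditioning it holds for every bounded function $J$ of $U$. This proves (d).

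*Step 2: frequencies.* By (c), for almost every $x$ the measure $P_x$ is invariant under translations by $x^\perp$. Let $\lambda_x$ be the spectral measure on $x^\perp$ of the function $\Phi\mapsto\Phi(0)$. For $\omega\in x^\perp$, let $Z_\omega$ be the limit in $L^2(P_x)$, as $T\to\infty$, of the mean of $e^{-\mathrm i\langle\omega,v\rangle}\Phi(v)$ over $\{v\in x^\perp:|v|\le T\}$. Then
$$|Z_\omega|\le1,\qquad \|Z_\omega\|_2^2=\lambda_x(\{\omega\}),\qquad Z_\omega(\Phi(\cdot+v))=e^{\mathrm i\langle\omega,v\rangle}Z_\omega(\Phi).$$
The spectral theorem gives the $L^2$ decomposition
$$\Phi(0)=\sum_\omega Z_\omega+Z^c, \tag{12}$$
where the sum runs over the point masses of $\lambda_x$, and the spectral measure $\lambda^c_x$ of $Z^c$ has no point mass. By (b) and the Lipschitz bound, $Z_0$ is bounded below by a positive constant.

Let $j\neq i$. Given $u_i$, a fixed nonzero vector of $u_i^\perp$ is almost surely not orthogonal to $u_j$. Apply Fubini's theorem to the differences $\omega-\omega'$ under $\lambda^c_{u_i}\times\lambda^c_{u_i}$. It shows that, for almost every $U$, the image of $\lambda^c_{u_i}$ under $\omega\mapsto\langle\omega,u_j\rangle$ has no point mass. Fix such a $U$, and write $\mathbb E_U$ for the conditional expectation. We claim that
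$$\mathbb E_U\Big[Z^c(\Phi_i)\prod_{l\ne i}Y_l(\Phi_l)\Big]=0\quad\text{for all bounded measurable }Y_l. \tag{13}$$

Choose $j\ne i$ and use (c) with $\Omega=t(u_ju_i^T-u_iu_j^T)$. This flow translates $\Phi_i$ by $tu_j$ and $\Phi_j$ by $-tu_i$, and it fixes the other $\Phi_l$. By (d), the spectral measure of $Z^c(\Phi_i)Y_j(\Phi_j)$ for this flow is a convolution in which one factor has no point mass. The time averages of this product therefore tend to zero in $L^2$. The remaining factors are bounded and invariant, so (13) follows.

Now insert (12) into the product in (a), one factor at a time. At each stage all other factors are bounded, so (13) gives the iterated series
$$0=\sum_{\omega_1}\cdots\sum_{\omega_R}\mathbb E_U\prod_iZ_{\omega_i}(\Phi_i).$$
The term with all $\omega_i=0$ is positive, so some other term is nonzero. The flow above preserves that term and also multiplies it by $e^{\mathrm it(\langle\omega_i,u_j\rangle-\langle\omega_j,u_i\rangle)}$. Hence, for almost every $U$, there are vectors $\omega_i$, not all zero, with
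$$\lambda_{u_i}(\{\omega_i\})>0,\qquad\langle\omega_i,u_j\rangle=\langle u_i,\omega_j\rangle\quad(i\ne j). \tag{14}$$

*Step 3: the quadratic form.* The measure $\lambda_x$ depends measurably on $x$, since its Fourier transform does. After a null set of $x$ is removed, the set $\{(x,\omega):\lambda_x(\{\omega\})>0\}$ is Borel and has countable sections. By the Lusin–Novikov theorem [12, Theorem 18.10], such a set is a countable union of graphs of Borel functions.

On a set of bases of positive measure, the vectors in (14) are therefore given by fixed Borel maps $\omega_i(u_i)$, with a fixed one of them nonzero. Relabel so that this one is $\omega_1$. Lemma 2 yields a symmetric $M$ such that $\Pi_xMx$ is nonzero and carries a point mass of $\lambda_x$, for a set of $x$ of positive measure. In particular $M$ is not a multiple of the identity, and
$$\gamma=\int_S\lambda_x(\{\Pi_xMx\})\,d\sigma(x)>0.$$

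Let $\mathcal A_T(x,\Phi)$ be the mean of $e^{-\mathrm i\langle Mx,v\rangle}\Phi(v)$ over $\{v\in x^\perp:|v|\le T\}$. It is continuous in $(x,\Phi)$. By the spectral theorem, $\int|\mathcal A_T|^2dP_x\ge\lambda_x(\{\Pi_xMx\})$. Along our subsequence, for every $T$,
$$\lim_\nu\int_S|\mathcal A_T(x,\Phi_{\nu,x})|^2\,d\sigma(x)\ge\gamma. \tag{15}$$

Fix $T\ge1$. For the points $g\in N_\nu$ within $(T+1)\theta_\nu$ of $x$, put $v_g=\Pi_xg/\theta_\nu$. Uniformly in $x$ and in $v\in x^\perp$ with $|v|\le T$,
$$\Phi_{\nu,x}(v)=\sum_g\varphi(|v-v_g|)+o(1)\qquad(\nu\to\infty).$$
Since $M$ is symmetric,
$$\langle Mg,g\rangle=\langle Mx,x\rangle+2\theta_\nu\langle Mx,v_g\rangle+O_T(\theta_\nu^2).$$
Each bump contained in the ball contributes $e^{-\mathrm i\langle Mx,v_g\rangle}$ to the integral over the ball, times a bounded factor that does not depend on $g$. By separation, only $O(T^{n-1})$ of the points $v_g$ lie within distance $2$ of the boundary. With $Q=-M/2$ we obtain
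$$|\mathcal A_T(x,\Phi_{\nu,x})|\le C\,\Big|T^{-n}\sum_{|g-x|\le T\theta_\nu}e^{\mathrm i\langle Qg,g\rangle/\theta_\nu}\Big|+\frac CT+o(1),$$
where $C$ depends only on $R$. Together with (15), this proves (9). □

For the blocks of Theorem 2 one can take $Q=16\pi A/\rho$. Outside the caps $\{d\le\rho\}$, all phases in (9) then lie within $\pi/(2R)$ of one value. In the other direction, Theorem 4 gives a test for any sequence of blocks of fixed rank $R\ge3$: if the left side of (9) vanishes for every non-scalar symmetric $Q$, then $\xi(B_\nu)=o(\theta_\nu)$.

Theorem 4 is a necessary condition and gives no rate. We have not determined the best power of $R$ in (4), and we do not claim that the exponent in (7) is optimal.

## REFERENCES

[1] L. Peotta, P. Jost, P. Vandergheynst and P. Frossard, "Sparse approximation with block incoherent dictionaries," EPFL Tech. Rep. TR-ITS-2003.007, 2003.

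[2] L. Peotta and P. Vandergheynst, "Matching pursuit with block incoherent dictionaries," *IEEE Trans. Signal Process.*, vol. 55, 2007.

[3] J. A. Tropp, "Greed is good: algorithmic results for sparse approximation," *IEEE Trans. Inform. Theory*, vol. 50, 2004.

[4] A. M. Gleason, "Measures on the closed subspaces of a Hilbert space," *J. Math. Mech.*, vol. 6, 1957.

[5] D. Zakharov, "Spherical sets avoiding orthonormal bases," arXiv preprint, 2023.

[6] V. Guruswami and S. Li, "Density Frankl–Rödl on the sphere," arXiv:2505.09839, 2025.

[7] P. Erdős, R. L. Graham, P. Montgomery, B. L. Rothschild, J. Spencer and E. G. Straus, "Euclidean Ramsey theorems I," *J. Combin. Theory Ser. A*, vol. 14, 1973.

[8] L. Guth, N. Solomon and H. Wang, "Incidence estimates for well spaced tubes," *Geom. Funct. Anal.*, vol. 29, 2019.

[9] A. Cohen, C. Pohoata and D. Zakharov, "A new upper bound for the Heilbronn triangle problem," arXiv preprint, 2023.

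[10] R. Rubinfeld and M. Sudan, "Robust characterizations of polynomials with applications to program testing," *SIAM J. Comput.*, vol. 25, 1996.

[11] H. Furstenberg, Y. Katznelson and B. Weiss, "Ergodic theory and configurations in sets of positive density," in *Mathematics of Ramsey Theory*, Springer, 1990.

[12] A. S. Kechris, *Classical Descriptive Set Theory*, Springer, 1995.
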